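# Simultaneous Assessment of Regression Models with Discrete Outcomes Using Quasi-Empirical Residual Distribution Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-empirical residual distribution function of Yang (2021) checks a regression model with discrete outcomes by comparing a curve with the diagonal. Its existing limit theorem does not say how far the whole curve may stray under the true model. We show that the studentized maximal deviation has a Gumbel limit depending only on the kernel. The result allows infinitely many outcome values, unbounded covariates, and parameters estimated from the same data. For maximum likelihood in standard models, it holds down to bandwidths with $n\epsilon_n/\log^3n\to\infty$, far below the error in the fitted probabilities. This threshold is sharp. We also correct the existing theorem: the process is not tight, its limiting covariance does not vanish at all pairs of distinct points, and $\sqrt n$-consistency of the estimator does not suffice when $n\epsilon_n^2=O(1)$.

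## 1. Introduction

An analyst who fits a Poisson regression to claim counts and draws an assessment curve will always see some departure from the reference line. Deciding whether the departure matters requires the distribution of the largest deviation that a correct model can produce.

For discrete outcomes the reference pattern itself takes work, because the probability integral transform is not uniform. Dunn and Smyth (1996) restore uniformity by randomization, and Czado et al. (2009) average the randomization out. Kheifets and Velasco (2017) and Yang et al. (2026) develop tests along the second route, with model-dependent limits that call for a bootstrap. Yang (2024) applies a second probability integral transform. Yang (2021), our starting point, uses a kernel with bandwidth $\epsilon_n$ to select the observations whose fitted distribution function nearly attains a given level. Theorem 2.1 of that paper states a Gaussian limit for the resulting curve. We know of no limit theorem for its maximal deviation.

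For kernel estimators with an observed regressor, such theorems go back to Bickel and Rosenblatt (1973) and Johnston (1982). The scale $n\epsilon_n\asymp\log^3n$ is familiar for independent summands; see Rio (1994) and the sharp Gaussian approximation of Chernozhukov et al. (2026). With an estimated regressor, the usual argument compares the estimator with an oracle that knows the regressor (Mammen et al., 2012; Gu and Yang, 2015). This requires the estimation error to be smaller than the bandwidth. When $\epsilon_n\ll n^{-1/2}$ the comparison breaks down, since the two estimators typically average different observations.

We make three contributions. First, we obtain the limit law of the maximal deviation, and hence an explicit simultaneous band, on both sides of $n^{-1/2}$ and without sample splitting. Second, we prove that the lower end $\log^3n/n$ of our bandwidth range cannot be improved. Third, we identify the finite-dimensional limit in count regression, which differs from the one stated previously.

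Our proof uses Lindeberg replacement with a smooth maximum (Chatterjee, 2006; Chernozhukov et al., 2013) and Gaussian comparison in the manner of Berman (1964). Handling an estimator through its leave-one-out stability follows Austern and Zhou (2020) and Kissel and Lei (2023). The latter paper assumes polynomially small first- and second-order stability errors, whereas our margin can vanish arbitrarily slowly. To avoid losing logarithms, we use the fact that a Gaussian exponential sum at low temperature is governed by its largest terms, as in the random energy model (Derrida, 1981).

Section 2 gives the construction and the theorems, and Section 3 discusses their limits. The Appendix lists the assumptions. The supplementary material that follows it contains the proofs.

## 2. Methodology

### 2.1 Why Not Directly Apply the Existing Limit?

Let $(X_i,Y_i)$, $i\le n$, be i.i.d., with $Y_i\in\{0,1,\dots\}$. A finite-dimensional model $F_k(x,\theta)$ for $P(Y\le k\mid X=x)$ is correctly specified at $\theta=\beta$, and $\hat\beta$ estimates $\beta$. Fix $V=[s_L,s_U]\subset(0,1)$ with $s_L<s_U$, and write $\epsilon=\epsilon_n$.

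The kernel $K$ is a symmetric Lipschitz probability density supported in $[-1,1]$, and $K'$ has bounded variation. The Epanechnikov, triangular and quartic kernels qualify. Put
$$R=\int K^2,\qquad \kappa_2=\int v^2K(v)\,dv,\qquad c_K=\frac1\pi\Big(\frac1R\int K'^2\Big)^{1/2}.$$

Call the values $F_k(x,\theta)\ne1$ the grid of $x$. Let $H_i(s)$ be the grid point of $X_i$ nearest to $s$ when $\theta=\hat\beta$, with ties broken upward. Let $K_i(s)=K\{(H_i(s)-s)/\epsilon\}$. The quasi-empirical residual distribution function and its normalized deviation are
$$\hat U(s;\hat\beta)=\frac{\sum_iK_i(s)1\{F_{Y_i}(X_i,\hat\beta)\le H_i(s)\}}{\sum_iK_i(s)},\qquad \hat Z_n(s)=\sqrt{n\epsilon}\,\{\hat U(s;\hat\beta)-s\}.$$
Let $g$ be the sum over $k$ of the densities of $F_k(X,\beta)$, and put $\sigma^2(s)=Rs(1-s)g(s)$.

Theorem 2.1 of Yang (2021) takes any $\sqrt n$-consistent estimator and any bandwidth with $n\epsilon\to\infty$ and $n\epsilon^5\to R_\epsilon$. It asserts that $\hat Z_n$ converges weakly, uniformly in $V$, to a Gaussian process with zero covariance at distinct points. There are three obstacles to using it.

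First, such a process has no version with bounded paths, so it cannot calibrate a band. Stupfler (2016) studies the same phenomenon for density estimators.

Second, the theorem assumes that each pair $F_k(X,\beta),F_l(X,\beta)$ has a joint density. In Poisson and ordinal regression both are functions of one linear predictor, so no joint density exists.

Third, $\sqrt n$-consistency is not enough at small bandwidths. Consider the binary model
$$F_0(x,\theta)=x+\theta,\qquad |\theta|\le0.01,\qquad\beta=0,\qquad V=[0.2,0.3],\tag{1}$$
where $X$ has a smooth density supported in $[0.1,0.4]$ and equal to a positive constant on $[0.15,0.35]$.

**Lemma 2.1.** *In model (1), let $n\epsilon\to\infty$ and $n\epsilon^2=O(1)$. For some $\sqrt n$-consistent estimator, $\hat Z_n(1/4)$ converges in law to the maximum of two independent, centered, nondegenerate normal variables.*

*Proof.* The quantities $\hat U(1/4;0)$ and $\hat U(1/4;2\epsilon)$ average $1(Y_i=0)$ over disjoint windows of covariate values. Given the covariates, they are independent with means $1/4+O(\epsilon)$. Since $n\epsilon^3\to0$, the Lindeberg theorem gives independent centered normal limits after normalization. Let $\hat\beta\in\{0,2\epsilon\}$ select the larger of the two. Then $\hat\beta=O(n^{-1/2})$. ∎

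### 2.2 Construction of Simultaneous Bands

At the true parameter, the $i$th indicator in $\hat U$ has conditional mean $H_i(s)$. We can therefore remove the smoothing bias without estimating $g'$. Define
$$\bar H(s)=\frac{\sum_iK_i(s)H_i(s)}{\sum_iK_i(s)},\quad \widehat{\rm se}(s)=\frac{\{s(1-s)\sum_iK_i(s)^2\}^{1/2}}{\sum_iK_i(s)},\quad \hat T_n(s)=\frac{\hat U(s;\hat\beta)-\bar H(s)}{\widehat{\rm se}(s)},$$
with $0/0=0$. Let $u_n=[2\log\{(s_U-s_L)/\epsilon\}]^{1/2}$. The band of level $1-\alpha$ is
$$\bar H(s)\pm\Big[u_n+\frac{\log c_K-\log\{-\log(1-\alpha)\}}{u_n}\Big]\widehat{\rm se}(s),\qquad s\in V.\tag{2}$$
Lack of fit is declared when $\hat U$ leaves the band. For the Epanechnikov kernel, $c_K=\sqrt{5/2}/\pi$.

### 2.3 Examples

Assumptions A.1–A.3 in the Appendix concern the model. They require a Hölder continuous $g$ and a moment of order $r>1$ for a covariate-dependent Lipschitz constant. Yang (2021) requires two derivatives of $g$ and a Lipschitz constant free of $x$, which is noted there for Poisson regression with bounded covariates.

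Proposition A.1 verifies our assumptions for logistic, proportional odds and Poisson regression. Every $r$ is allowed when the covariates consist of a nondegenerate normal vector with nonzero coefficient and an independent bounded vector, such as an intercept and dummy variables.

### 2.4 Bandwidth Range

We require
$$\frac{n\epsilon}{(\log n)^{\max(3,\,2+4/r)}}\to\infty,\qquad n\epsilon^{2r+3}\log n\to0.\tag{3}$$
The second condition is weaker than $n\epsilon^5=O(1)$. For $r\ge4$, the first is $n\epsilon/\log^3n\to\infty$.

Assumption A.4 concerns the estimator. Every $\sqrt n$-consistent estimator satisfies it when $n\epsilon^2\ge\log^6n$, which by Lemma 2.1 is optimal up to the logarithm. In the examples above, maximum likelihood satisfies it throughout (3).

### 2.5 Asymptotics

**Theorem 2.1.** *Under Assumptions A.1–A.4 and (3), for every $x\in\mathbb R$,*
$$P\Big[u_n\Big\{\sup_{s\in V}|\hat T_n(s)|-u_n\Big\}\le x\Big]\to\exp(-c_Ke^{-x}).$$
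*In particular, the band (2) contains the whole curve $\hat U(\cdot;\hat\beta)$ on $V$ with probability tending to $1-\alpha$.*

The next theorem describes the original process $\hat Z_n$.

**Theorem 2.2.** *Under the conditions of Theorem 2.1, $\hat T_n(s)\rightsquigarrow N(0,1)$ for each $s\in V$. Suppose also that $g$ is continuously differentiable and $n\epsilon^5\to R_\epsilon<\infty$. Put $b(s)=\kappa_2\sqrt{R_\epsilon}\,g'(s)/g(s)$.*

*(a) Uniformly in $s\in V$, $\hat Z_n(s)=b(s)+\sigma(s)\hat T_n(s)/g(s)+o_p(1)$. Hence $\sup_V|\hat Z_n|$ has exact order $\sqrt{\log n}$ in probability, and $\hat Z_n$ is not tight in $\ell^\infty(V)$.*

*(b) Suppose that $F_k(x,\theta)=F_k(x^\top\theta)$, where each $F_k\not\equiv1$ is a $C^1$ diffeomorphism from $\mathbb R$ onto $(0,1)$ with inverse $\mu_k$. Suppose that $X^\top\theta$ has a density $f_\theta(\mu)$, continuous in $(\mu,\theta)$, and that $g(s)=\sum_kf_\beta(\mu_k(s))|\mu_k'(s)|$ on $V$. Then the finite-dimensional laws of $\hat Z_n$ converge to Gaussian laws with mean $b$ and covariance*
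$$\frac{s\wedge t-st}{g(s)g(t)}\sum_{k,l:\ \mu_k(s)=\mu_l(t)=:\mu}f_\beta(\mu)\int K\{F_k'(\mu)z\}K\{F_l'(\mu)z\}\,dz.\tag{4}$$

For $s=t$, formula (4) gives $Rs(1-s)/g(s)$, so the pointwise mean and variance agree with Yang (2021). The covariance at distinct points does not. In Poisson regression with $f_\beta(0)>0$, it is positive at $s=e^{-1}$ and $t=2e^{-1}$, because an observation with mean near one is selected at both levels. Theorem 2.1 shows that these correlations do not affect the limit of the maximum.

Finally, the threshold $\log^3n$ is sharp. Model (1) satisfies Assumptions A.1–A.4 for every $r$, with the estimator $n^{-1}\sum_i\{1(Y_i=0)-X_i\}$.

**Theorem 2.3.** *In model (1), let $n\epsilon/\log^2n\to\infty$ and $n\epsilon/\log^3n\to0$. For every $\sqrt n$-consistent estimator, $u_n(\sup_V|\hat T_n|-u_n)\to\infty$ in probability. The coverage of (2) therefore tends to zero.*

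By a diagonal argument, the first condition in (3) cannot even be replaced by $\liminf n\epsilon/\log^3n>0$. Theorem 2.3 also covers $\hat\beta=\beta$. Thus, for $r\ge4$, estimation by maximum likelihood leaves the threshold where it is for a known parameter.

## 3. Conclusions

Under a correct model, the maximal deviation of the quasi-empirical residual distribution function has a limit law free of the model and the design. This remains true when the bandwidth is so small that estimation changes the observations being averaged.

Several questions remain. The bandwidth here is deterministic, so cross-validated choices are not covered. We do not know the best logarithmic power when $r<4$, and we do not treat pointwise limits below the range (3). The results concern the null distribution and make no claim about power. Convergence to Gumbel laws is typically slow, and we have not studied finite-sample coverage.

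## Appendix A. Additional Theoretical Results

Let $\Theta$ be a closed ball centered at $\beta$. Let $V^+\subset(0,1)$ be a compact interval containing $V$ in its interior. For an interval $J\subset V^+$, put $\nu_J(x,\theta)=\#\{k:F_k(x,\theta)\in J\}$. The following assumptions apply to all such $J$ and all $\theta,\theta'\in\Theta$.

**Assumption A.1.** There is a measurable $L\ge1$ such that $|F_k(x,\theta)-F_k(x,\theta')|\le L(x)|\theta-\theta'|$ for all $k$. Moreover, $|F_k(x,\theta)-F_l(x,\theta)|\ge1/L(x)$ whenever $k\ne l$ and both values lie in $V^+$.

**Assumption A.2.** $E\nu_J(X,\theta)=\int_Jg(t;\theta)\,dt$, where $g(\cdot\,;\cdot)$ is positive and Hölder continuous on $V^+\times\Theta$ with some exponent $\gamma\in(0,1]$. We write $g=g(\cdot\,;\beta)$.

**Assumption A.3.** $EL(X)<\infty$, and $E\{L(X)^r\nu_J(X,\theta)\}\le C|J|$ for some $r>1$ and $C<\infty$.

**Assumption A.4.** $\hat\beta-\beta=O_p(n^{-1/2})$, and
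$$\hat\beta=\beta+\frac1n\sum_i\psi(X_i,Y_i)+O_p(\epsilon/\log^3n)$$
for some $\psi$ with $E(|\psi|^r\mid X)\le L(X)^r$. The choice $\psi=0$ is allowed.

Assumptions A.2 and A.3 involve a neighborhood of $\beta$, so they are not formally implied by the conditions of Yang (2021). They follow from simple conditions on the design.

**Proposition A.1.** *Suppose that, for $\theta$ near $\beta$, the linear predictor $X^\top\theta$ has a positive density $f_\theta(\mu)$ that is Lipschitz in $(\mu,\theta)$. Suppose also that, for some $\delta_0>0$ and $c_*>1$,*
$$E[e^{\delta_0|X|};\,X^\top\theta\in d\mu]\le Ce^{-c_*|\mu|}\,d\mu.$$
*Then, for small enough $\Theta$, Assumptions A.1–A.3 hold for logistic and proportional odds regression with every $r>1$. They hold for Poisson regression with log link with every $r\in(1,2c_*-1)$. If $c_*>2$ and the Fisher information is nonsingular, maximum likelihood satisfies Assumption A.4 under (3).*

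## Supplementary Material

### S.1 Preliminaries

Write $N=n\epsilon$, $u=u_n$ and $\delta=n^{-1/2}\log n$. Constants $c,C>0$ do not depend on $n$, and $n$ is large throughout. Under (3), $u^2\asymp\log n$, and $\epsilon$ and $\sqrt N\delta$ tend to zero polynomially fast. Choose $B$ to be $u^{\max(1,4/r)}$ times a sequence diverging so slowly that
$$u\le B=o(u^5),\qquad u^4B^{-r}\to0,\qquad u^2B/\sqrt N\to0.\tag{5}$$

Let $\bar L=\max(L,|\psi|)$ and $A=\{\bar L\le B\}$. A subscript $i$ refers to observation $i$. Assumptions A.3 and A.4, together with (5), give
$$E(\bar L\nu_J)\le C|J|,\qquad E(1_{A^c}\nu_J)\le CB^{-r}|J|,\qquad E(L^21_A\nu_J)\le C(B/u)^2|J|.\tag{6}$$
For the last bound when $r<2$, use $L^21_A\le B^{2-r}L^r$. When $L\le B$, an interval in $V^+$ of length $8\epsilon$ contains at most one grid point.

Let $\Theta_n=\{|\theta-\beta|\le\delta\}$, and let $\tilde\beta$ be the projection of $\beta+n^{-1}\sum_i\psi_i$ onto $\Theta_n$. Projection is a contraction and $P(\hat\beta\in\Theta_n)\to1$, so
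$$|\hat\beta-\tilde\beta|=O_p(\epsilon u^{-6}).\tag{7}$$

Define
$$e_k=1(Y\le k)-F_k(X,\beta),\qquad \tilde e_k=1_A\{1(Y\le k)-P(Y\le k\mid X,A)\}.$$
Both have conditional mean zero given $X$. Conditioning on $A$ changes a probability by at most $P(A^c\mid X)$, so
$$E(|e_k-\tilde e_k|\mid X)\le2P(A^c\mid X).\tag{8}$$

Call a Lipschitz function $\varphi$, possibly depending on $n$, *admissible* if it is supported in $[-2,2]$ and
$$\|\varphi\|_\infty+\|\varphi'\|_2\le C,\qquad\|\varphi'\|_\infty\le Cu.$$
For such $\varphi$ and $s\in V$, set
$$\xi_i(s,\varphi;\theta)=\frac1{\sigma(s)\sqrt N}\sum_k\varphi\Big\{\frac{F_k(X_i,\theta)-s}{\epsilon}\Big\}\tilde e_{ik},\qquad W(s;\theta)=\sum_i\xi_i(s,K;\theta).$$
At most one $k$ contributes to $\xi_i$. Hence $|\xi_i|\le C/\sqrt N$ and $nE\xi_i^2\le C$.

A bound holds *with overwhelming probability* (w.o.p.) if, for each fixed $D$, its constant can be chosen so that it fails with probability $O(n^{-D})$. For independent centered $\zeta_i$ with $|\zeta_i|\le b_0$ and $\sum_iE\zeta_i^2\le v_0^2$, Bernstein's inequality gives
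$$\Big|\sum_i\zeta_i\Big|\le C(v_0u+b_0u^2)\quad\text{w.o.p.}\tag{9}$$
The moment form of that inequality gives the same bound when some summands are multiplied by independent standard normal variables. For independent $\zeta_i\in[0,C]$, (9) implies $\sum_i\zeta_i\le2\sum_iE\zeta_i+Cu^2$.

These bounds hold simultaneously for polynomially many sums. The $\xi_i$ are Hölder in $(s,\theta)$ with constant at most $n^C$. A polynomially fine net therefore makes (9) uniform in $(s,\theta)$ for the $\xi_i$, their differences and their products, at an additive cost of $1/n$.

**Lemma S.1.** *For $s\in V$ and admissible $\varphi$, w.o.p., for all $\theta,\theta'\in\Theta_n$,*
$$\Big|\sum_i\{\xi_i(s,\varphi;\theta)-\xi_i(s,\varphi;\theta')\}\Big|\le CB\frac{|\theta-\theta'|}\epsilon+\frac1n.\tag{10}$$
*This remains true if specified summands are omitted or given independent standard normal multipliers. Also, w.o.p., for all $\theta\in\Theta_n$ and $s,t\in V$ with $|s-t|\le\epsilon$,*
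$$|W(s;\theta)|\le Cu,\qquad|W(s;\theta)-W(t;\theta)|\le Cu(|s-t|/\epsilon+\epsilon^\gamma).\tag{11}$$

*Proof.* Put $\eta=|\theta-\theta'|/\epsilon$, and let $\zeta$ be a summand in (10). At most two indices $k$ contribute, so $|\zeta|\le CuB\eta/\sqrt N$. Along the segment $\theta_z=\theta+z(\theta'-\theta)$, change of variables and the Cauchy–Schwarz inequality give
$$\zeta^2\le\frac{C\eta^2}NL^21_A\int_0^1\sum_k\varphi'\Big\{\frac{F_k(X,\theta_z)-s}\epsilon\Big\}^2dz.$$
By (6), $nE\zeta^2\le C\eta^2(B/u)^2$. Thus (9) bounds the sum by $CB\eta(1+u^3/\sqrt N)\le CB\eta$.

The first bound in (11) is immediate from (9). In the second, each summand is at most $CN^{-1/2}(|s-t|/\epsilon+\epsilon^\gamma)$ and is nonzero with probability $O(\epsilon)$. Apply (9) again. ∎

### S.2 Removing the Discontinuities

**Lemma S.2.** *Uniformly in $s\in V$,*
$$\frac1N\sum_iK_i(s)^j=g(s)\int K^j+o_p(u^{-2})\quad(j=1,2),\qquad\hat T_n(s)=W(s;\tilde\beta)+o_p(1/u).$$

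*Proof.* Define $H_i$ and $K_i$ at a general point $(s,\theta)\in V\times\Theta_n$. If $K_i\ne0$, Assumption A.1 gives a unique $k_i$ with $H_i=F_{k_i}(X_i,\theta)$, and the indicator in $\hat U$ equals $1(Y_i\le k_i)$. Put
$$S(s,\theta)=\sum_iK_i\{1(Y_i\le k_i)-H_i\}.$$

First take $(s,\theta)$ in an $n^{-10}$-net of $V\times\Theta_n$ of polynomial size. We have
$$S-\sigma(s)\sqrt N\,W=\sum_iK_i(e_{ik_i}-\tilde e_{ik_i})+\sum_iK_i\{F_{k_i}(X_i,\beta)-F_{k_i}(X_i,\theta)\}.$$
The terms of the first sum are bounded and centered. By (6) and (8), their variance is $O(\epsilon B^{-r})$. The terms of the second sum are bounded and have absolute mean $O(\epsilon\delta)$. Hence, w.o.p. on the net,
$$\Big|\frac S{\sigma(s)\sqrt N}-W\Big|\le C\Big(uB^{-r/2}+\frac{u^2}{\sqrt N}+\sqrt N\delta\Big)=o(1/u).$$
When $L_i\le B$, $K_i^j$ equals $\sum_kK^j\{(F_k(X_i,\theta)-s)/\epsilon\}$. Assumption A.2, (6) and (9) then give
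$$\frac1N\sum_iK_i^j=g(s)\int K^j+O\{(\epsilon+\delta)^\gamma+B^{-r}+u/\sqrt N\}.$$
The error is $o(u^{-2})$ by (5).

Now move from a net point $(s,\theta)$ to any point within distance $n^{-10}$. Since $EL<\infty$, we may assume $\max_iL_i\le n$. By symmetry of $K$, the weight $K_i$ depends only on the distance from $s$ to the grid, so it changes by $O(n^{-8})$. The same holds for the $i$th term of $S$, unless both weights are nonzero and $k_i$ changes.

That exception requires $\nu_J(X_i,\theta)\ge2$ at the net point, where $J=[s-2\epsilon,s+2\epsilon]$. This forces $L_i\ge1/(4\epsilon)$, so
$$E\{\nu_J1(\nu_J\ge2)\}\le C\epsilon^{r+1}.\tag{12}$$
Let $k_-$ and $k_+$ be the extreme indices with grid points in $J$. The extra change in the $i$th term is at most $C\zeta_i$, where
$$\zeta_i=1(\nu_J\ge2)\{\epsilon+1(k_-<Y_i\le k_+)\}.$$
Since $P(k_-<Y\le k_+\mid X)\le4\epsilon+2L\delta$, we have $E\zeta_i\le C(\epsilon^{r+2}+\epsilon\delta)$. Therefore, w.o.p. at all net points,
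$$N^{-1/2}\sum_i\zeta_i\le C(\sqrt N\epsilon^{r+1}+\sqrt N\delta+u^2/\sqrt N)=o(1/u)$$
by (3) and (5). The change in $W$ is negligible by Lemma S.1.

The approximations thus hold on all of $V\times\Theta_n$. With (11), they give $\hat T_n=W(\cdot\,;\hat\beta)+o_p(1/u)$. By (7) and (10), replacing $\hat\beta$ by $\tilde\beta$ costs $O_p(Bu^{-6})=o_p(1/u)$. ∎

### S.3 Gaussian Approximation at the Estimated Parameter

We cannot replace $\tilde\beta$ by $\beta$, so we keep $\tilde\beta$ on both sides of the approximation.

Let $(s_\alpha,\varphi_\alpha)$, $\alpha\le d\le n^2$, be deterministic points of $V$ and admissible functions. Write $\xi_i(\theta)\in\mathbb R^d$ for the vector with entries $\xi_i(s_\alpha,\varphi_\alpha;\theta)$. Let $\|\cdot\|$ be the maximum norm, and let $1\le\lambda\le Cu$.

Call a bounded $C^3$ function $\Psi$ on $\mathbb R^d$ *regular* if there are probability vectors $\pi(w)$, continuous in $w$, such that $\pi(w+z)\le e^{2\lambda\|z\|}\pi(w)$ coordinatewise and
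$$|D^j\Psi(w)[z_1,\dots,z_j]|\le C\lambda^j\langle\pi(w),|z_1|\rangle\|z_2\|\cdots\|z_j\|,\qquad j=1,2,3.$$

**Lemma S.3.** *Let $\omega_i$ be independent standard normal variables, independent of the data. For regular $\Psi$,*
$$\Big|E\Psi\Big\{\sum_i\xi_i(\tilde\beta)\Big\}-E\Psi\Big\{\sum_i\omega_i\xi_i(\tilde\beta)\Big\}\Big|\le\frac{Cu^2B}{\sqrt N}+\frac Cn\to0.$$

*Proof.* Put $Q_i(\theta)=\sum_{j<i}\omega_j\xi_j(\theta)+\sum_{j>i}\xi_j(\theta)$. The difference of expectations is $\sum_i\Delta_i$, where
$$\Delta_i=E\{\Psi(Q_i+\xi_i)-\Psi(Q_i+\omega_i\xi_i)\}$$
and all terms are evaluated at $\tilde\beta$.

Expand about $Q_i(\tilde\beta)$. The multiplier $\omega_i$ is independent of everything else, so its linear term has mean zero and the two quadratic terms cancel. Since $\lambda\|\xi_i\|\le1$ and $E|\omega_i|^3e^{2|\omega_i|}<\infty$, regularity gives
$$|\Delta_i|\le\big|E\,D\Psi(Q_i(\tilde\beta))[\xi_i(\tilde\beta)]\big|+\frac{C\lambda^3}NE\big\langle\pi(Q_i(\tilde\beta)),|\xi_i(\tilde\beta)|\big\rangle.\tag{13}$$

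Let $\beta_i$ be the projection of $\beta+n^{-1}\sum_{j\ne i}\psi_j$ onto $\Theta_n$. Then $|\tilde\beta-\beta_i|\le\bar L_i/n$. The quantities $\beta_i$, $Q_i(\beta_i)$ and $\pi^i=\pi(Q_i(\beta_i))$ are independent of observation $i$. In particular,
$$E\,D\Psi(Q_i(\beta_i))[\xi_i(\beta_i)]=0.\tag{14}$$
Let $\nu^i$ have entries $\nu_{[s_\alpha-3\epsilon,s_\alpha+3\epsilon]}(X_i,\beta_i)$. The same independence and (6) give
$$E\{\bar L_i\langle\pi^i,\nu^i\rangle\}\le C\epsilon.\tag{15}$$

The integrands in (13) and (14) vanish outside $A_i$. On $A_i$, passing from $\beta_i$ to $\tilde\beta$ moves the grid of $X_i$ by at most $B^2/n\le\epsilon$. Therefore, coordinatewise,
$$|\xi_i(\tilde\beta)|\le CN^{-1/2}\nu^i,\qquad|\xi_i(\tilde\beta)-\xi_i(\beta_i)|\le CuB\bar L_iN^{-3/2}\nu^i.$$
By Lemma S.1, outside an event of probability $O(n^{-2})$,
$$\|Q_i(\tilde\beta)-Q_i(\beta_i)\|\le CB\bar L_i/N.$$
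On $A_i$ this is $o(1/\lambda)$, so $\pi\le C\pi^i$ on the segment joining the two vectors.

Subtract (14) from the first expectation in (13), and use regularity with $j=1,2$. The integrands are bounded, so the exceptional event contributes $O(n^{-2})$. We obtain
$$|\Delta_i|\le CN^{-3/2}(\lambda uB+\lambda^2B+\lambda^3)\,E\{\bar L_i\langle\pi^i,\nu^i\rangle\}+Cn^{-2}.$$
Apply (15) and $u\le B$, and sum over $i$. ∎

Given the data, the multiplier sum is Gaussian with covariance $\hat\Sigma=\sum_i\xi_i(\tilde\beta)\xi_i(\tilde\beta)^\top$. For $s=s_\alpha$ and $t=s_{\alpha'}$, define
$$\rho_{\alpha\alpha'}=\frac1R\int\varphi_\alpha(v)\varphi_{\alpha'}\Big(v+\frac{s-t}\epsilon\Big)dv,$$
$$\Gamma_{\alpha\alpha'}(\theta)=\frac{s\wedge t-st}{\epsilon\sigma(s)\sigma(t)}E\Big[1(L\le B)\sum_{k\ne l}\varphi_\alpha\Big\{\frac{F_k(X,\theta)-s}\epsilon\Big\}\varphi_{\alpha'}\Big\{\frac{F_l(X,\theta)-t}\epsilon\Big\}\Big].$$

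**Lemma S.4.** *W.o.p., all entries of $\hat\Sigma-\rho-\Gamma(\tilde\beta)$ are uniformly $o(u^{-2})$. We have $\rho_{\alpha\alpha'}=0$ if $|s-t|>4\epsilon$, and $\Gamma_{\alpha\alpha'}=0$ otherwise. If $\max_\alpha|\rho_{\alpha\alpha}-1|\to0$, there is a constant $c_0<1$ with $|\Gamma_{\alpha\alpha'}(\theta)|\le c_0$ for all $\alpha,\alpha'$ and $\theta\in\Theta_n$.*

*Proof.* By (9), uniformly in $\theta$, the entries of $\sum_i\xi_i\xi_i^\top$ are within $Cu/\sqrt N=o(u^{-2})$ of their means.

Suppose $F_k(X,\theta)$ and $F_l(X,\theta)$ are within $2\epsilon$ of $s$ and $t$, respectively. Then (8) gives
$$E(\tilde e_k\tilde e_l\mid X)=s\wedge t-st+O\{\epsilon+L\delta+P(A^c\mid X)\}.$$
Only observations with $L\le B$ contribute, each through at most one pair $(k,l)$. By (6), the remainder contributes $O(\epsilon+\delta+B^{-r})=o(u^{-2})$ to the mean. In the leading term, the pairs $k\ne l$ give $\Gamma$. The pairs $k=l$ give $\rho+o(u^{-2})$ by Assumption A.2 and (6). The two vanishing statements follow from the supports and the spacing of the grid.

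A nonzero term in $\Gamma$ forces $L\ge1/(|s-t|+4\epsilon)$. So (6) gives $|\Gamma_{\alpha\alpha'}|\le C(|s-t|+4\epsilon)$. The Cauchy–Schwarz inequality also gives
$$|\Gamma_{\alpha\alpha'}|\le\frac{s\wedge t-st}{\{s(1-s)t(1-t)\}^{1/2}}(\rho_{\alpha\alpha}\rho_{\alpha'\alpha'})^{1/2}+o(1).$$
The first bound is at most $1/2$ when $|s-t|$ is below a small constant. The second is bounded away from one for the remaining pairs. ∎

### S.4 Proof of Theorem 2.1

Write $W=W(\cdot\,;\tilde\beta)$ and $M^*(w)=u(\sup_V|w|-u)$. By Lemma S.2, it suffices to find the limit of $M^*(W)$. For a Brownian motion $\mathbb B$, put
$$G(s)=(R\epsilon)^{-1/2}\int K\{(t-s)/\epsilon\}\,d\mathbb B(t).$$

We use a classical result (Bickel and Rosenblatt, 1973, Appendix; Leadbetter et al., 1983, Chapters 8 and 11). Let $G_0$ be a continuous centered stationary Gaussian process. Suppose its covariance has compact support and equals $1-\lambda_2v^2/2+o(v^2)$ near zero, with $\lambda_2>0$. Then, with $u=\sqrt{2\log T}$ and $T\to\infty$,
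$$P\{u(\sup_{[0,T]}|G_0|-u)\le x\}\to\exp(-\sqrt{\lambda_2}\,e^{-x}/\pi).$$
For $G(\epsilon\,\cdot)$ we have $\lambda_2=\int K'^2/R$. Hence
$$P\{M^*(G)\le x\}\to\exp(-c_Ke^{-x}).\tag{16}$$

*Step 1: discretization.* Fix $a\in(0,1)$ and put $h=a/u^2$. Let $s_j=s_L+jh\epsilon$ for $0\le j\le m=\lfloor(s_U-s_L)/(h\epsilon)\rfloor$. Define $M(w)=u(\max_{j<m}|w(s_j)|-u)$. With probability tending to one,
$$M(w)\le M^*(w)\le M(w)+C_0a\qquad(w=W,G),\tag{17}$$
where $C_0$ does not depend on $a$. For $W$, this follows from (11). For $G$, integration by parts against the finite measure $dK'$ bounds $\epsilon|G'|$ by $C\epsilon^{-1/2}$ times the largest Brownian increment over a length of at most $2\epsilon$. Lévy's modulus of continuity then gives $\sup_V\epsilon|G'|\le Cu$.

*Step 2: bounding the maximum by exponential sums.* Fix $q\ge2$ and put $\lambda=qu$. Let $D_j=\{w(s_{j+1})-w(s_j)\}/h$, and define
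$$I_q(w)=uh\sum_{j<m}\sum_{\tau,\tau'=\pm1}\exp[qu\{\tau w(s_j)-u\}+\tau'D_j].$$
We claim that, for every function $w$,
$$\frac{e^{qM(w)}}{q+1}\le I_q(w)\le e^{(q-2)M(w)}I_2(w).\tag{18}$$
The upper bound holds term by term. For the lower bound, let $y_j=e^{\lambda(|w(s_j)|-u)}$. Since $\lambda h\le1$, convexity gives
$$|y_{j+1}-y_j|\le y_j(e^{\lambda h|D_j|}-1)\le\lambda h\,y_je^{|D_j|}.$$
The maximum of the $y_j$ is at most their average plus their total variation. Since $1/m\le uh$, this proves (18).

*Step 3: comparing the exponential sums.* Let $\chi$ be smooth with compactly supported derivative. We show that
$$E\chi\{\log I_q(W)\}-E\chi\{\log I_q(G)\}\to0.\tag{19}$$
Constants in this step may depend on $a$, $q$ and $\chi$.

For $\alpha=(j,\tau,\tau')$, put $w_\alpha=\tau w(s_j)+\tau'D_j/\lambda$. Then $I_q(w)=uh\sum_\alpha e^{\lambda(w_\alpha-u)}$. Also $W_\alpha=\sum_i\xi_i(s_j,\varphi_\alpha;\tilde\beta)$, where
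$$\varphi_\alpha=\tau K+\frac{\tau'}{h\lambda}\Big\{\frac{\sigma(s_j)}{\sigma(s_{j+1})}K(\cdot-h)-K\Big\}.$$
The ratio of the two values of $\sigma$ is $1+O(\epsilon^\gamma)$. Bounded variation of $K'$ gives $\|K'(\cdot-h)-K'\|_2^2\le Ch$. Since $h\lambda=aq/u$, the functions $\varphi_\alpha$ are admissible, and $\|\varphi_\alpha-\tau K\|_\infty=O(1/u)$. Thus $\rho_{\alpha\alpha}\to1$ uniformly. The vector $(G_\alpha)$ has covariance $\rho+o(u^{-2})$, uniformly in the entries.

Regard $\Psi=\chi(\log I_q)$ as a function of $(w_\alpha)$, and take $\pi_\alpha\propto e^{\lambda w_\alpha}$. The $j$th derivative of $\log I_q$ is $\lambda^j$ times a joint cumulant under $\pi$, so $\Psi$ is regular. By Lemma S.3, we may replace $(W_\alpha)$ by a vector that is conditionally $N(0,\hat\Sigma)$.

Condition on data in the event of Lemma S.4. For $t\in[0,1]$, let $Z^t$ be centered Gaussian with covariance $t\hat\Sigma+(1-t)\operatorname{Cov}(G_\alpha)$. Gaussian interpolation and the bound $\sum_{\alpha,\alpha'}|\partial_\alpha\partial_{\alpha'}\Psi|\le C\lambda^2$ give
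$$|E\Psi(Z^1)-E\Psi(Z^0)|\le o(1)+\sup_t\sum_{\alpha,\alpha'}|\Gamma_{\alpha\alpha'}(\tilde\beta)|\,E|\partial_\alpha\partial_{\alpha'}\Psi(Z^t)|.\tag{20}$$

Consider a pair with $\Gamma_{\alpha\alpha'}\ne0$. Then $\alpha\ne\alpha'$, so $\partial_\alpha\partial_{\alpha'}\Psi=\lambda^2(\chi''-\chi')\pi_\alpha\pi_{\alpha'}$. Wherever this is nonzero, $I_q\ge c$. There,
$$\pi_\alpha\le\min\{1,Ce^{\lambda(w_\alpha-u)}\}\le Ce^{z(w_\alpha-u)}\qquad(0\le z\le\lambda).$$
Fix $c_1\in(c_0,1)$. Lemma S.4 gives $\operatorname{Var}(Z^t_\alpha+Z^t_{\alpha'})\le2(1+c_1)$. Taking $z=u/(1+c_1)$, we get
$$E|\partial_\alpha\partial_{\alpha'}\Psi(Z^t)|\le C\lambda^2e^{-u^2/(1+c_1)}\le C\lambda^2\epsilon^{2/(1+c_1)}.$$

An observation with $L\le B$ has at most $B+1$ grid points in $V^+$. Each lies within $2\epsilon$ of $O(1/h)$ points $s_j$. Hence every row of $\Gamma$ has absolute sum $O(B/h)$, and there are $O\{1/(h\epsilon)\}$ rows. The last term of (20) is therefore
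$$O\{\lambda^2Bh^{-2}\epsilon^{(1-c_1)/(1+c_1)}\}.$$
This tends to zero, because $\lambda$, $B$ and $1/h$ are bounded by powers of $\log n$. This proves (19).

Choosing $\chi$ between two indicators gives, for $(w,w')=(W,G)$ or $(G,W)$ and fixed $y$,
$$P\{\log I_q(w)\le y\}\le P\{\log I_q(w')\le y+1\}+o(1).\tag{21}$$

*Step 4: $I_2$ is bounded in probability.* For $G$, we have $\operatorname{Var}D_j\le\lambda_2$ and $\operatorname{Cov}\{G(s_j),D_j\}=O(h)$. Hence $E\{e^{\pm D_j}\mid G(s_j)\}\le C$ when $|G(s_j)|\le2u$. Using $z^2/2\ge u^2/2+u(z-u)$, we obtain for fixed $x$
$$E[I_2(G)1\{M(G)\le x\}]\le Cuhm\int_{-\infty}^{u+x/u}e^{2u(z-u)-z^2/2}dz\le Chm\,e^{x-u^2/2}\le Ce^x.$$
With (16), this shows $I_2(G)=O_p(1)$. Then (21) gives $I_2(W)=O_p(1)$.

*Step 5: conclusion.* Combining (17), (18) and (21) yields, for either order of $(w,w')$,
$$P\{M^*(w)\le x\}\le P\Big\{M^*(w')\le\frac{(q-2)x+y+1+\log(q+1)}q+C_0a\Big\}+P\{\log I_2(w)>y\}+o(1).$$
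Given $\eta>0$, choose $a$ with $C_0a<\eta/2$. By Step 4, choose $y$ so that the last probability is eventually below $\eta$. Then choose $q$ so that the fraction is below $x+\eta/2$. We obtain
$$P\{M^*(w)\le x\}\le P\{M^*(w')\le x+\eta\}+\eta+o(1).$$
The limit in (16) is continuous, so $M^*(W)$ has the same limit. ∎

### S.5 Proof of Theorem 2.2

For fixed $d$, every bounded smooth function with bounded derivatives is regular, with $\lambda=1$ and uniform $\pi$. By Lemmas S.2 and S.3, the finite-dimensional laws of $\hat T_n$ thus have centered Gaussian limits whenever $\hat\Sigma$ converges in probability to a constant matrix. For one point, Lemma S.4 gives the limit 1.

(a) Lemma S.2 and (11) give $\sqrt N(\hat U-\bar H)=\sigma\hat T_n/g+o_p(1)$ uniformly. Put $\tilde K(v)=vK(v)$ and $v_i=(H_i-s)/\epsilon$. Then $\bar H-s=\epsilon\sum_i\tilde K(v_i)/\sum_iK_i$.

Fix a net point $(s,\theta)$ from the proof of Lemma S.2. By (12), $E\tilde K(v_i)$ differs by $O(\epsilon^{r+1})$ from $E\sum_k\tilde K\{(F_k(X,\theta)-s)/\epsilon\}$. Replacing $\theta$ by $\beta$ changes the latter by at most
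$$C(\delta/\epsilon)E[L\{\nu_J(X,\theta)+\nu_J(X,\beta)\}]=O(\delta).$$
At $\beta$, it equals $\epsilon\int vK(v)g(s+\epsilon v)\,dv=\epsilon^2\{\kappa_2g'(s)+o(1)\}$.

Moving off the net changes each term by $O(n^{-8})$, except for observations with $\nu_J\ge2$. W.o.p. there are $O(N\epsilon^r+u^2)$ of these. Together with (9), this gives, uniformly,
$$\frac1N\sum_i\tilde K(v_i)=\epsilon\kappa_2g'(s)+o(\epsilon)+O_p(\epsilon^r+\delta/\epsilon+u/\sqrt N).$$
Multiplying by $\epsilon\sqrt N$ and using Lemma S.2 yields $\sqrt N(\bar H-s)=b(s)+o_p(1)$. The order of the supremum follows from Theorem 2.1.

(b) For $s\ne t$, it remains to find the limit of $\Gamma$ with both functions equal to $K$. For a fixed pair $(k,l)$, dropping $1(L\le B)$ costs $O(B^{-r})$. Substitute $\mu=\mu_k(s)+\epsilon z$ in
$$\frac1\epsilon\int K\Big\{\frac{F_k(\mu)-s}\epsilon\Big\}K\Big\{\frac{F_l(\mu)-t}\epsilon\Big\}f_\theta(\mu)\,d\mu.$$
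Uniformly in $\theta\in\Theta_n$, this tends to the summand in (4) if $\mu_k(s)=\mu_l(t)$, and to zero otherwise.

The pairs with $k>k_0$ contribute at most $C\epsilon^{-1}\sum_{k>k_0}P\{|F_k(X,\theta)-s|\le\epsilon\}$ to $\Gamma$. By Assumption A.2, this bound converges to
$$2C\Big\{g(s)-\sum_{k\le k_0}f_\beta(\mu_k(s))|\mu_k'(s)|\Big\},$$
which vanishes as $k_0\to\infty$. The pairs with $l>k_0$ are treated in the same way. Rescaling by $\sigma/g$ as in (a) gives (4). ∎

### S.6 Proof of Theorem 2.3

We use Cramér's expansion for bounded summands (Feller, 1943). Let $S$ be a sum of independent centered variables bounded by $b_0$, with $ES^2=1$. Uniformly as $b_0y^2\to0$ with $y\ge1$,
$$P(S>y)=\{1-\Phi(y)\}\exp\{y^3ES^3/6+o(1)\}.\tag{22}$$
Here $u^2/\sqrt N\to0$ and $u^3/\sqrt N\to\infty$.

Put $K_{it}=K\{(X_i-t)/\epsilon\}$ and $\|z\|_X^2=\sum_iz_i^2X_i(1-X_i)$. Define
$$a_{it}=K_{it}/\|K_{\cdot t}\|_X,\qquad T(t)=\sum_ia_{it}\{1(Y_i=0)-X_i\}.$$
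By (9), with probability tending to one, $\|K_{\cdot t}\|_X^2\asymp\sum_iK_{it}^3\asymp N$ uniformly in $t\in[0.19,0.31]$, and each interval of length $3\epsilon$ contains $O(N)$ covariates. On this event, uniformly in $s\in V$,
$$\hat T_n(s)=T(s-\hat\beta)+O\{\sqrt N(\epsilon+|\hat\beta|)\}=T(s-\hat\beta)+o_p(1/u).$$
Fix $x$ and put $y=u+x/u$. It suffices to show that $T$ exceeds $y$ somewhere in $[0.21,0.29]$ with probability tending to one.

Choose at least $c/\epsilon$ points $t_0\in[0.22,0.28]$, spaced $4\epsilon$ apart. To each attach the block of variables $T_j=T(t_0+j\epsilon/u)$, $0\le j\le u$. Given the covariates, different blocks are independent.

Within a block, take $j<l$ and put $\eta=(l-j)/u$. The weights of $T_j$ and $T_l$ differ by $O(\eta/\sqrt N)$ on $O(N)$ observations. Their conditional correlation $\varrho\ge0$ therefore satisfies $1-\varrho\le C\eta^2$.

We also have $1-\varrho\ge c\eta^2$. To see this, consider the $L^2$ Gram determinant of $K$ and $\{K(\cdot-\eta)-K\}/\eta$. It is continuous and positive for $\eta\in(0,1]$, and it tends to $R\int K'^2>0$ as $\eta\to0$. Both functions are uniformly bounded. By (9), with probability tending to one, their Gram determinant for $\|\cdot\|_X$ is at least $cN^2$ for all pairs and blocks. This gives $1-\varrho^2\ge c\eta^2$.

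Now condition on covariates with all these properties. Since $X_i\in[0.1,0.4]$,
$$ET(t)^3=\sum_ia_{it}^3X_i(1-X_i)(1-2X_i)\ge c/\sqrt N.$$
Hence (22) gives
$$p_j:=P(T_j>y)\ge c(\epsilon/u)\exp(cu^3/\sqrt N).$$

If $T_j$ and $T_l$ both exceed $y$, then $S=(T_j+T_l)/\sqrt{2+2\varrho}$ exceeds $y'=y\sqrt{2/(1+\varrho)}$. We have $y'^2-y^2\ge c(l-j)^2$, and
$$y'^3ES^3=\frac{y^3E(T_j+T_l)^3}{(1+\varrho)^3}=y^3ET_j^3+O(u^3\eta/\sqrt N)=y^3ET_j^3+o(l-j).$$
The function $e^{z^2/2}\{1-\Phi(z)\}$ is decreasing, so (22) yields
$$P(T_j>y,\,T_l>y)\le Cp_je^{-c(l-j)^2}.$$

The number $Z$ of exceedances in a block thus satisfies $EZ^2\le CEZ$. Consequently,
$$P(Z>0)\ge(EZ)^2/EZ^2\ge c\,\epsilon\exp(cu^3/\sqrt N).$$
The probability that no block has an exceedance is at most $\exp\{-c\exp(cu^3/\sqrt N)\}$, which tends to zero. ∎

### S.7 Proof of Proposition A.1

In the logistic and proportional odds models, $\operatorname{logit}F_k=\vartheta_k-\mu$, where $\mu$ is the linear predictor and the finitely many thresholds $\vartheta_k$ are distinct. Assumption A.1 holds with $L(x)=C(1+|x|)$. The function
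$$g(s;\theta)=\sum_kf_\theta(\vartheta_k-\operatorname{logit}s)/\{s(1-s)\}$$
is positive and Lipschitz. Assumption A.3 follows from the exponential moment bound.

In the Poisson model, let $p_k$ be the probability of $k$. Then $-F_k'(\mu)=e^\mu p_k\le Ce^{\mu/2}$ and $F_k''=(k+1-e^\mu)F_k'$. Also, $F_k(\mu)$ is the probability that a Gamma$(k+1)$ variable exceeds $e^\mu$. By the central limit theorem and Stirling's formula, uniformly over $(k,\mu)$ with $F_k(\mu)\in V^+$,
$$e^\mu\asymp k+1,\qquad|e^\mu-k-1|\le C\sqrt{k+1},\qquad p_k\asymp(k+1)^{-1/2}.$$
Thus $|\mu_k'|+|\mu_k''|\le C(k+1)^{-1/2}$ on $V^+$, and Assumption A.1 holds with
$$L(x)=C(1+|x|)\Big(1+\sup_{\theta\in\Theta}e^{x^\top\theta/2}\Big).$$
For small $\Theta$, $L(x)^r\le Ce^{\delta_0|x|}(1+e^{rx^\top\theta/2})$ for every $\theta\in\Theta$. Hence $EL<\infty$, and
$$E(L^r\nu_J)\le C|J|\sum_k(k+1)^{(r-1)/2-c_*}.$$
The series converges for $r<2c_*-1$.

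The $k$th term of $g(s;\theta)=\sum_kf_\theta(\mu_k(s))|\mu_k'(s)|$ is $O\{(k+1)^{-c_*-1/2}\}$ and has Lipschitz constant $O(1)$. Since $\min(a,b)\le a^{1/3}b^{2/3}$ and $c_*>1$, the sum is Hölder with exponent $1/3$.

In each model the log-likelihood is concave, and the maximum likelihood estimator is consistent. When $c_*>2$, the score and Hessian have finite second moments, and the third derivatives have an integrable envelope near $\beta$. Taylor expansion of the score equation gives the expansion in Assumption A.4 with remainder $O_p(1/n)$, where $\psi$ is the inverse information times the score. Under (3), this remainder is $O_p(\epsilon/\log^3n)$.

Finally, the logistic and proportional odds scores are $O(1+|x|)$. For Poisson outcomes, $E(|Y-e^\mu|^r\mid X)\le C(1+e^\mu)^{r/2}$. So $E(|\psi|^r\mid X)\le L^r$ after enlarging the constant in $L$. ∎

For the designs of Section 2.3, $f_\theta$ is a mixture of normal densities with bounded means and with variance bounded away from zero and infinity. Also $E(e^{|X|}\mid X^\top\theta=\mu)\le Ce^{C|\mu|}$. The proposition therefore applies with every $c_*$.
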